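\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbf{Prob}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\miss}{miss}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Recovery guarantees for $k$-medoids and $k$-means without separation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an arbitrary mixture of spherical Gaussians with a common variance and comparable cluster sizes. We prove that the linear programming relaxation of $k$-medoids clustering, followed by a greedy rounding, has misclassification rate at most a constant multiple of the Bayes error, plus a sampling term. The same holds for the optimal $k$-medoids clustering and the optimal $k$-means clustering. Nothing is assumed about the positions of the means, and the constant depends on neither the number of clusters $k$ nor the dimension $d$. For the linear program, the number of points needed per cluster does not depend on $k$. For $k$-means, $kd$ points in total suffice, up to logarithmic factors. The proof combines the dual certificate of Nellore and Ward with a dimension-free bound on the spacings between the largest of any family of Gaussian log-likelihood ratios.
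\end{abstract}

\section{Introduction}

Suppose points are drawn from $k$ spherical Gaussians, and we wish to tell which point came from which. Someone who knows the parameters does best by assigning each point to its most probable component. The fraction of points that this rule gets wrong is the \emph{Bayes error}. Someone who does not know the parameters usually chooses $k$ centers so as to minimize the sum of squared distances from the points to their centers. This is $k$-means if the centers are free, and $k$-medoids if they must be data points. Both problems are NP-hard, but the second has a natural linear programming (LP) relaxation.

Nellore and Ward \cite{NW} proved that this LP recovers clusters drawn from sufficiently separated balls, and observed that it works at much smaller separations than their proof allows. Later guarantees for these objectives and their relaxations also assume that the clusters are far apart. For Gaussian clusters the required distance grows with $k$. Yet the minimum distance between means says little about whether a mixture can be clustered. A single close pair makes it tiny, and a planar grid of means with a fixed large spacing has small Bayes error however large $k$ is. The only unavoidable requirement is that the Bayes error be small. \textbf{This paper shows that no other requirement on the means is needed: $k$-means, $k$-medoids and the $k$-medoids LP all come within a constant factor of the Bayes error on every balanced mixture.}

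\subsection{Setup and principal result}

Fix $k\ge2$, arbitrary means $c_1,\dots,c_k\in\R^d$, and $\sigma>0$. For each $j\in[k]=\{1,\dots,k\}$, draw $n_j\ge1$ points from the Gaussian with mean $c_j$ and covariance $\sigma^2I$, all independently. Call the points $x_1,\dots,x_N$, and let $L_i\in[k]$ be the label of $x_i$. Put $\pi_j=n_j/N$ and $n=\min_jn_j$, and let $\kappa\ge\max_jn_j/n$. The Bayes error is
\[
\eps=\min_{h:\R^d\to[k]}\ \sum_{j=1}^k\pi_j\,\Prob\big(h(c_j+\sigma Z)\ne j\big),
\]
where $Z$ is a standard Gaussian vector. The misclassification rate $\err$ of a partition of the data into $k$ clusters is the fraction of wrongly labeled points under the best bijection between clusters and labels.

The LP relaxation of $k$-medoids, called \textsc{LinKMed} in \cite{NW}, is
\begin{equation}\label{lp}
\min_{z\in\R^{N\times N}}\ \sum_{i,l=1}^N\|x_i-x_l\|^2z_{il}
\quad\text{s.t.}\quad\sum_lz_{il}=1,\qquad\sum_lz_{ll}\le k,\qquad0\le z_{il}\le z_{ll}.
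\end{equation}
The integer program \textsc{KMed} adds the constraints $z_{il}\in\{0,1\}$.

A solution of \eqref{lp} may be fractional, and we \emph{round} it as follows. Each point $i$ draws an exemplar $Y_i$, which equals $x_l$ with probability $z_{il}$. Then repeat the following step $k$ times. Among the unassigned points, find one, say $i$, for which the set of unassigned $i'$ with $\|Y_{i'}-Y_i\|\le2\sigma$ is largest, and make that set a cluster. Points left over at the end are placed arbitrarily. The rounding is the only place where $\sigma$ is used.

\begin{theorem}\label{main}
There are an absolute constant $C$, and a constant $C_d$ depending only on $d$, such that the following hold for every $k$, $d$, $\sigma$ and every choice of the means.
\begin{enumerate}
\item An optimal $k$-means clustering satisfies
\[
\E\,\err\le e^{C\kappa}\Big(\eps+\sqrt{\frac{kd}{N}}\,\log N\Big).
\]
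\item An optimal solution of \textsc{KMed} and the rounding of an optimal solution of \textsc{LinKMed} each satisfy
\[
\E\,\err\le e^{C\kappa}\Big(\eps+C_d\,n^{-1/\max\{d,5\}}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
For clusters of equal size, as in \cite{NW}, the factor multiplying $\eps$ is an absolute constant. We have not tried to make it small. Section~\ref{examples} shows that for $k$-means and \textsc{KMed} the factor must grow exponentially in $\kappa$. It also shows that \textsc{KMed} needs a number of points exponential in $d$, because its centers are data points.
\end{remark}

\begin{remark}
Nellore and Ward ask whether the LP can be shown to find the integer optimum when that optimum is not the planted partition. Del Pia and Ma \cite{DM} ask how the LP behaves on overlapping mixtures. Theorem~\ref{main} does not assert that the LP is integral. It does imply that the rounded LP solution and the integer optimum agree on all but an $O(\eps)$ fraction of the points, up to the sampling term, uniformly in $k$.
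\end{remark}

\subsection{Relevant works}

Write $\Delta$ for the smallest distance between two means, in units of $\sigma$. Three lines of work are close to ours.

\begin{itemize}
\item \textbf{Recovery by convex programming.} Exact recovery of disjoint balls by the $k$-medoids LP is studied in \cite{NW} and, for unsquared distances, in \cite{ABC,DM}. For Gaussian mixtures the known guarantees concern semidefinite relaxations of $k$-means \cite{MVW,FC,GV}. The closest in spirit is that of Fei and Chen \cite{FC}, who bound the error of a relaxation by that of an integer program with access to the true means. These results assume that $\Delta^2$ is at least of order $k$.

\item \textbf{Accuracy of $k$-means.} Even, Giraud and Verzelen \cite{EGV} prove that the optimal $k$-means clustering of a balanced mixture has exponentially small error when $\Delta^2$ exceeds a large multiple of $\max\{\log k,\sqrt{dk\log k/N}\}$. They show that this is the right order for the worst configuration of means. Under stronger separation, Lloyd's algorithm with a good start and spectral clustering attain the optimal exponent \cite{LZ,LZZ}. Other conditions under which a low objective value forces an accurate partition appear in \cite{LT,LC}, and \cite{CDV} treats two components without separation. Several of these results cover $N\ll kd$ and have no additive sampling term, so Theorem~\ref{main} does not subsume them. To our knowledge, however, no earlier result compares $k$-means with the Bayes error of the given mixture for arbitrary $k$ and arbitrary means.

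\item \textbf{What makes a mixture learnable.} Regev and Vijayaraghavan \cite{RV} show that $\Delta\asymp\sqrt{\log k}$ is the worst-case threshold for estimating the means from polynomially many samples, and that $\Delta\gtrsim\sqrt d$ suffices in low dimension. See also \cite{KC}. Romanov, Bendory and Ordentlich \cite{RBO} show that for means drawn at random from a sphere, the threshold is the capacity of the Gaussian channel. They suggest that in general the difficulty is governed by the decoding error of the means, viewed as a code, and not by $\Delta$. The decoding error is $\eps$. Theorem~\ref{main} thus establishes the positive direction of their suggestion for clustering, for every code, with $k$-means as the estimator.
\end{itemize}

Our proof borrows the ``democratic'' dual certificate of \cite{NW} and the pairing of two sets of centers from the rounding of Jain and Vazirani \cite{JV}. The greedy rounding resembles those in \cite{MVW,FC}, and comparing quantization costs through a Wasserstein coupling goes back to Pollard \cite{Pol}. Theorem~\ref{exchange} below is an analogue for clustering of the calibration inequalities for surrogate losses in classification \cite{BJM}. Lemma~\ref{spacing} appears to be new. It is related to anti-concentration and multiple-peak results for Gaussian maxima \cite{CCK,DEZ}, which we do not use.

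\subsection{Organization}

Section~\ref{population} works with the mixture itself. It shows that any solution, integral or fractional, whose error is much larger than $\eps$ can be improved. Section~\ref{sample} transfers this to the sample and proves Theorem~\ref{main}. Section~\ref{examples} gives examples, and Section~\ref{conclusion} lists open questions. The appendix proves a concentration estimate.

\section{An exchange inequality via dual certificates}\label{population}

From now on $\sigma=1$. The letter $C$ denotes absolute constants, and $C_\kappa$ denotes quantities at most $e^{C\kappa}$. Both may change from line to line. Write $t_\pm=\max\{\pm t,0\}$. Let $\gamma_a$ be the standard Gaussian measure centered at $a$, with density $\varphi_a$, and define
\[
\ell_{a,b}(x)=\log\frac{\varphi_a(x)}{\varphi_b(x)}=\frac{\|x-b\|^2-\|x-a\|^2}{2}.
\]
If $r=\|a-b\|$, then $\ell_{a,b}$ is normal with variance $r^2$ under both $\gamma_a$ and $\gamma_b$. Its mean is $r^2/2$ under $\gamma_a$ and $-r^2/2$ under $\gamma_b$.

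Let $L=j$ with probability $\pi_j$, and given $L$ let $X\sim\gamma_{c_L}$. A \emph{plan} $P$ consists of a finitely supported measure $y$ on $\R^d$ of total mass at most $k$, and a random center $Y$, such that
\[
z_j(a\mid x):=\Prob(Y=a\mid L=j,\,X=x)\le y(a)
\]
and $Y$ takes values in the support of $y$. This is the population form of \eqref{lp}, except that $Y$ may depend on the label. The plan is \emph{integral} if $y$ takes integer values.

Let $T=\{c_1,\dots,c_k\}$. Let $V_1,\dots,V_k$ be the Voronoi cells of the means, with ties going to the smallest index. Put $\rho(a)=\min\{1,\dist(a,T)\}$ and
\[
\chi_j(a)=\begin{cases}\rho(a)^2&a\in V_j,\\1&a\notin V_j,\end{cases}
\qquad\cost(P)=\E\|X-Y\|^2,\qquad\miss(P)=\E\,\chi_L(Y).
\]
Note that $\chi_j(a)\ge\min\{1,\|a-c_j\|^2\}$. So a plan with small $\miss$ usually sends a point to a center that lies in the correct cell and near the correct mean.

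\begin{theorem}\label{exchange}
For every plan $P$ there is a plan $P'$, supported on the support of $P$ together with $T$, such that
\[
\cost(P')\le\cost(P)-\frac{\miss(P)}{64\kappa}+C_\kappa\,\eps .
\]
If $P$ is integral, then $P'$ can be taken integral.
\end{theorem}

The proof divides the points into clear ones, whose own mean is much more likely than any other, and the rest. The rest have mass $O(\eps)$. On the clear points, a dual certificate shows that $P$ loses in proportion to $\miss(P)$ against the true means. This alone is not enough, since the gain of $P$ on a single unclear point has no bound independent of $k$ and $d$. We show that a fixed fraction of the centers of $P$ retains all but $O(1)$ of that gain per point. The rest of the budget can then be returned to the true means. Both steps rest on one lemma.

\subsection{Spacings of Gaussian scores}

In this subsection, fix a point $b$ and a finitely supported measure $y$, and let $X\sim\gamma_b$. Call $s_a(x)=\ell_{a,b}(x)$ the \emph{score} of $a$. Fix a \emph{floor} $\tau\in\R$ such that
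\begin{equation}\label{floor}
\tau\ge-\|a-b\|^2/8\quad\text{for all $a$ in the support of $y$.}
\end{equation}
Define
\[
H_t(x)=\sum_ay(a)\big(s_a(x)-t\big)_+,\qquad q=\E\min\{1,H_\tau(X)\}.
\]
The lemma says that, above the floor, a score is rarely far ahead of nearly all the others. No assumption is made on the number of scores or on their correlations.

\begin{lemma}\label{spacing}
For $g\ge8$ and $B\ge1$, let
\[
I_{g,B}(x)=y\big\{a:\ s_a(x)-g\ge\tau\ \text{ and }\ H_{s_a(x)-g}(x)\le B\big\}.
\]
Then $\E\,I_{g,B}(X)\le4\,(B/g)\,e^{-g/8}\,q$.
\end{lemma}

\begin{proof}
Take $b=0$. The sets $K_t=\{x:H_t(x)\le B\}$ are convex and increase with $t$. Define $I_{h,B}$ by the same formula for every $h>0$. Then
\begin{equation}\label{count}
I_{h,B}(x)\le\min\{B,H_\tau(x)\}/h .
\end{equation}
Indeed, let $t+h$ be the smallest score among the points counted. Each counted point $a$ contributes at least $h\,y(a)$ to $H_t(x)$, and $H_t(x)\le\min\{B,H_\tau(x)\}$.

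Call a level $t\ge\tau$ \emph{thin} if $\gamma_0(K_t)<e^{-g/8}$, and \emph{thick} otherwise. We split the points $a$ counted by $I_{g,B}(x)$ according to the type of the level $s_a(x)-g$.

Thin levels occur only when $x$ lies in the union of the sets $K_t$ with $t$ thin. These sets are nested, so the union has measure at most $e^{-g/8}$. By \eqref{count}, thin levels contribute at most $(B/g)e^{-g/8}$ to the expectation. If there is any thin level, then $\tau$ is thin, and so $q\ge\Prob(H_\tau(X)>B)\ge1/2$. Hence thin levels contribute at most $2(B/g)e^{-g/8}q$.

For thick levels, fix $a$ and put $r=\|a\|$. If $r=0$, then $s_a=0\le\tau$ and $a$ is never counted, so assume $r>0$. Let $\psi_t(h)$ be the standard Gaussian measure in $a^\perp$ of the slice $\{v\in a^\perp:ha/r+v\in K_t\}$. Marginals of log-concave functions are log-concave \cite{Pre}, so $\psi_t$ is log-concave. Put $F_t(h)=(2\pi)^{-1/2}e^{-h^2/2}\psi_t(h)$, whose integral is $\gamma_0(K_t)$. The scores $t+g/2$ and $t+g$ correspond to the following values of $\langle x,a\rangle/r$:
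\[
h_1=\frac{t+g/2}{r}+\frac r2,\qquad h_2=h_1+\frac g{2r}.
\]
We claim that
\begin{equation}\label{decay}
F_t(h_2)\le e^{-g/8}F_t(h_1)\quad\text{for every thick }t.
\end{equation}
Put $\mu=h_1-r/4$. By \eqref{floor}, $\mu\ge g/(2r)+r/8\ge\sqrt g/2$. Suppose \eqref{decay} fails. Since $g/8=(h_2-h_1)r/4$, we get $\psi_t(h_2)>e^{\mu(h_2-h_1)}\psi_t(h_1)$. Log-concavity and $\psi_t\le1$ then give $\psi_t(h)\le e^{\mu(h-h_1)}$ for $h\le h_1$. The same bound is trivial for $h\ge h_1$. Integrating,
\[
\gamma_0(K_t)\le e^{\mu^2/2-\mu h_1}<e^{-\mu^2/2}\le e^{-g/8},
\]
so $t$ is thin. This proves \eqref{decay}.

By Fubini's theorem, the probability that $t=s_a(X)-g$ is thick and $X\in K_t$ equals $r^{-1}\int_{\rm thick}F_t(h_2)\,dt$. With $g/2$ in place of $g$ in this event, the probability is $r^{-1}\int_{\rm thick}F_t(h_1)\,dt$. Apply \eqref{decay}, multiply by $y(a)$ and sum over $a$. Thick levels contribute at most $e^{-g/8}\,\E I_{g/2,B}(X)$, which is at most $2(B/g)e^{-g/8}q$ by \eqref{count}.
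\end{proof}

\begin{corollary}\label{uses}
Assume \eqref{floor}. In statements 1 and 3, let $y$ be the counting measure of a finite list, with repetitions allowed, and let $f(x)$ be the largest score.
\begin{enumerate}
\item Let $g\ge8$. The probability that some entry has score at least $\tau+g$ and leads every other entry by at least $g$ is at most $4e^{-g/8}$.
\item Let $t^*(x)$ be the least $t\ge\tau$ with $y\{a:s_a(x)>t\}\le2$, and let $G=H_{t^*(X)}(X)$. For $B\ge32$,
\[
\E(G-B)_+\le1024\,e^{-B/32}q .
\]
\item Keep each entry with probability $\theta$, independently of the other entries and of $X$. Let $f^\theta$ be the largest score of a kept entry, or $-\infty$ if there is none. Let $G=(f-\max\{f^\theta,\tau\})_+$. For $B\ge8$,
\[
\E(G-B)_+\le(32/\theta)\,e^{-B/8}q .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
On the event in statement 1 we have $H_{f-g}=g$, so $I_{g,g}\ge1$. Apply the lemma with $q\le1$.

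For statement 2, let $m_g=y\{a:s_a\ge t^*+g\}$. Then $m_g\le2$ for $g>0$, and $G=\int_0^\infty m_g\,dg$. On the event $B<G\le2B$, it follows that $G\le2\int_{B/4}^\infty m_g\,dg$ and that $m_g\le I_{g,2B}$. Therefore
\[
\E[G;\,B<G\le2B]\le2\int_{B/4}^\infty32\,e^{-g/8}q\,dg=512\,e^{-B/32}q .
\]
Sum this bound over $B,2B,4B,\dots$.

For statement 3, sort the list by decreasing score and append infinitely many entries of score $-\infty$. The rank $m$ of the first kept entry is geometric with mean $1/\theta$ and is independent of $X$. If $G>g$, then $f-g>\tau$ and fewer than $m$ scores exceed $f-g$. Hence $H_{f-g}\le mg$ and $I_{g,mg}\ge1$. Conditioning on $m$ gives $\Prob(G>g)\le(4/\theta)e^{-g/8}q$ for $g\ge8$. Integrate over $g\ge B$.
\end{proof}

\subsection{The certificate on the clear points}

We return to the mixture and fix the constants
\[
\delta=\frac1{64\kappa},\qquad M=2e^{4\kappa},\qquad g_0=8\log\frac{4M}{\delta},\qquad r_0=4\sqrt{g_0}.
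\]
Then $8\le g_0\le C\kappa$. The \emph{clear region} of component $j$ is
\[
U_j=\{x:\ \ell_{c_j,c_i}(x)\ge g_0\text{ for all }i\ne j\}\subseteq V_j .
\]
Let $\cE=\sum_j\gamma_{c_j}(V_j^c)$. The nearest-mean rule minimizes the unweighted sum of the $k$ error probabilities. Hence $\pi_{\min}\cE\le\eps$, and
\begin{equation}\label{bayes}
\pi_{\max}\,\cE\le\kappa\,\eps .
\end{equation}
On $V_j\setminus U_j$ we have $\varphi_{c_j}\le e^{g_0}\sum_{i\ne j}\varphi_{c_i}$. So the numbers $\eps_j=\gamma_{c_j}(U_j^c)$ satisfy
\begin{equation}\label{unclear}
\sum_j\eps_j\le(1+e^{g_0})\,\cE\le C_\kappa\,\cE .
\end{equation}

Fix a plan $P$. Write $\E_j$ for expectation given $L=j$, and $\E_j[\,\cdot\,;U]$ for its restriction to the event $X\in U$. Define
\[
S=\ell_{Y,c_L}(X),\qquad\beta_j=\frac{\pi_j}{2\pi_{\max}}\in\Big[\frac1{2\kappa},\frac12\Big],\qquad
W=\sum_j\beta_j\E_jS,\qquad W_{\rm clear}=\sum_j\beta_j\E_j[S;U_j].
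\]
Then
\begin{equation}\label{costW}
\cost(P)=d-4\pi_{\max}W .
\end{equation}
We measure the defects of the plan by $D=\Lambda+\sum_jD_j$, where
\[
\Lambda=\sum_ay(a)\rho(a)^2,\qquad D_j=\E_j\chi_j(Y)+\E_j\big[(S_--4\kappa)_+;U_j\big].
\]

\begin{proposition}\label{certificate}
Every plan satisfies $W_{\rm clear}\le C_\kappa\,\cE-\delta D$.
\end{proposition}

\begin{remark}
In \cite{NW}, every cluster divides the same dual budget $u$ equally among its points. If the true means serve as medoids, a point $x$ of cluster $j$ then offers $(u/n_j+2\ell_{a,c_j}(x))_+$ to a candidate center $a$. For $u=4\max_jn_j$ this is $(u/n_j)(1+\beta_j\ell_{a,c_j}(x))_+$. The proof below uses these offers, restricted to the clear points.
\end{remark}

\begin{proof}
Put $\xi=1+\beta_LS+\delta\chi_L(Y)$. We first show that
\begin{equation}\label{offers}
\sum_j\E_j[\xi_+;U_j]\le k-\delta\Lambda+C_\kappa\,\cE .
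\end{equation}
Split the left side according to the value $a$ of $Y$. Suppose $a\in V_i$, and let $r=\|a-c_i\|=\dist(a,T)$.

Consider first the term $j=i$. Use $z_i(a\mid x)\le y(a)$, the inequality $(1+s)_+\le e^s$, and $\beta_i(1-\beta_i)\ge1/(4\kappa)$. The term is at most
\begin{equation}\label{own}
y(a)\big(e^{-\beta_i(1-\beta_i)r^2/2}+\delta\rho(a)^2\big)\le y(a)\big(1-3\delta\rho(a)^2\big).
\end{equation}

The terms $j\ne i$ add up to at most
\[
\Gamma(a)=\sum_{j\ne i}\int_{U_j}z_j(a\mid x)\,\omega_j\big(\ell_{a,c_j}(x)\big)\,\varphi_a(x)\,dx,
\qquad\omega_j(s)=e^{-s}(2+\beta_js)_+ .
\]
The function $\omega_j$ vanishes for $s\le-4\kappa$, is at most $M$ everywhere, and is at most $\delta$ for $s\ge g_0$. We treat two cases.

\begin{enumerate}
\item $r\ge r_0$. Apply statement 1 of Corollary~\ref{uses} with base point $b=a$, the list $c_1,\dots,c_k$, the floor $\tau=-2g_0$, and $g=g_0$. Condition \eqref{floor} holds because $r_0^2/8=2g_0$. If $x\in U_j$ and $\ell_{a,c_j}(x)<g_0$, then $c_j$ has score above $\tau+g$ and leads the other means by at least $g$. The set of $x$ for which this happens for some $j$ therefore has $\gamma_a$-measure at most $4e^{-g_0/8}=\delta/M$. Hence
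\[
\Gamma(a)\le2\delta\,y(a)=2\delta\,y(a)\rho(a)^2 .
\]

\item $r<r_0$. Put $t=4r_0^2$. For $r>0$, the Gaussian tail bound gives
\[
\gamma_a\{\ell_{a,c_i}>t\}\le e^{-2r_0^4/r^2}\le e^{-r_0^2}\,\frac{r^2}{r_0^4}\le\frac\delta M\,\rho(a)^2 .
\]
For $r=0$ this set is empty. Off this set, $\varphi_a\le e^t\varphi_{c_i}$. Hence
\[
\Gamma(a)\le\delta\,y(a)\rho(a)^2+Me^t\sum_{j\ne i}\int_{U_j}z_j(a\mid x)\,\varphi_{c_i}(x)\,dx .
\]
Since $\sum_az_j(a\mid x)=1$, the last term summed over $a\in V_i$ is at most $Me^t\gamma_{c_i}(V_i^c)$.
\end{enumerate}
Thus $\sum_a\Gamma(a)\le2\delta\Lambda+C_\kappa\cE$. Adding \eqref{own} over $a$ proves \eqref{offers}.

Now write $\beta_LS=\xi_+-\xi_--1-\delta\chi_L(Y)$. We have $\xi_-\ge(-2-\beta_LS)_+\ge\delta(S_--4\kappa)_+$. Also $\sum_j\gamma_{c_j}(U_j)=k-\sum_j\eps_j$, and $\E_j[\chi_j(Y);U_j]\ge\E_j\chi_j(Y)-\eps_j$. The proposition follows from \eqref{offers} and \eqref{unclear}.
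\end{proof}

Below we apply Corollary~\ref{uses} to the measure $y$ of the plan, with base point $c_j$ and floor $1$. Let $q_j$ be the corresponding value of $q$. We claim that
\begin{equation}\label{qsum}
\sum_jq_j\le\cE+4\Lambda .
\end{equation}
The events $X\notin V_j$ contribute at most $\cE$ in total. For the rest, fix $a\in V_i$ and let $r=\|a-c_i\|$. On $V_j$ we have $\ell_{a,c_j}\le\ell_{a,c_i}$. Since $(s-1)_+\le e^s\mathbf 1\{s>1\}$,
\[
\sum_j\int_{V_j}(\ell_{a,c_j}-1)_+\,\varphi_{c_j}\le\gamma_a\{\ell_{a,c_i}>1\}\le4\rho(a)^2 .
\]
The last step is Chebyshev's inequality if $r\le1$, and is trivial otherwise. Summing against $y(a)$ proves \eqref{qsum}.

\subsection{Proof of the exchange inequality}

It suffices to construct a plan $P'$ whose value $W'$ satisfies
\begin{equation}\label{goal}
W'\ge W+\tfrac14\delta D-C_\kappa\,\cE .
\end{equation}
Theorem~\ref{exchange} then follows from \eqref{bayes}, \eqref{costW} and $\miss(P)\le\pi_{\max}D$.

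\begin{proof}[Proof of \eqref{goal} for general plans]
Let $y'$ be the average of $y$ and the counting measure of $c_1,\dots,c_k$. Given $L=j$ and $X=x$, let $t^*$ and $G$ be as in statement 2 of Corollary~\ref{uses}, with base point $c_j$ and floor $1$. The conditional mean $m$ of $S$ is at most $t^*+G$, because $z_j(\cdot\mid x)\le y$. Choose the new center as follows.
\begin{itemize}
\item If $x\in U_j$ or $t^*=1$, use $Y$ or $c_j$ with probability $1/2$ each. The new mean score is $m/2$. When $t^*=1$, this is at least $m-1-G$.
\item Otherwise, the points with score at least $t^*$ have $y$-mass at least $2$. Choose one of them with probability proportional to $y$. The new score is at least $t^*\ge m-G$.
\end{itemize}
Both rules are dominated by $y'$. For $B\ge32$, Corollary~\ref{uses} gives
\[
W'\ge W-\tfrac12W_{\rm clear}-\sum_j\E_j[1+G;U_j^c]
\ge W-\tfrac12W_{\rm clear}-(1+B)\sum_j\eps_j-1024\,e^{-B/32}\sum_jq_j .
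\]
Choose $B$ so that $4096\,e^{-B/32}=\delta/4$. Then Proposition~\ref{certificate}, \eqref{unclear} and \eqref{qsum} give \eqref{goal}.
\end{proof}

\begin{proof}[Proof of \eqref{goal} for integral plans, with $P'$ integral]
After repeating a center if necessary, $y$ is the counting measure of a list $A$ of exactly $k$ points. Pair the entries of $A$ with the means as follows. If $V_i$ contains an entry of $A$, pair $c_i$ with the closest such entry. Pair the remaining entries and means arbitrarily. From each pair, independently, keep the entry of $A$ with probability $\theta$, and keep the mean otherwise. This gives a random list $A'$ of $k$ centers. The plan $P'$ sends each point to its nearest center in $A'$. We take $\theta$ to be a small absolute multiple of $\kappa^{-2}$, so that
\begin{equation}\label{theta}
72\,\theta\,\big(4\kappa+34+8\log(1/\theta)\big)\le\delta/2 .
\end{equation}
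It is enough to prove \eqref{goal} on average over $A'$. From here on, $\E_j$ includes this average.

Fix $j$. Let $R=\dist(c_j,A)$, and let $b$ be the point of $A'$ nearest to $c_j$. With probability $1-\theta$ the mean $c_j$ is kept, and then $b=c_j$. In every case,
\begin{equation}\label{backup}
\|b-c_j\|\le3R .
\end{equation}
To see this, let $a\in A$ be nearest to $c_j$, and suppose $a\in V_i$. Then $\|a-c_i\|\le R$. So $c_i$ is within $2R$ of $c_j$, and the partner of $c_i$ is within $R$ of $c_i$. One of these two points is kept.

Take scores with base point $c_j$. Let $f$, $f^\theta$ and $f'$ be the largest scores in $A$, among the kept entries of $A$, and in $A'$. Then $S\le f$ and $f'\ge\max\{f^\theta,s_b\}$. We claim that
\begin{equation}\label{claim}
\E_jf'\ge\E_j\big[f^\theta_+-S_-;U_j^c\big]-\eps_j-\tfrac12\delta D_j .
\end{equation}
There are again two cases. In both we use that $b$ is independent of $X$.

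\begin{enumerate}
\item $R\le1$. Then $D_j\ge R^2$. We have
\[
f'\ge s_b+(f^\theta-s_b)_+\ge s_b+\mathbf 1\{X\notin U_j\}\big(f^\theta_+-(s_b)_+\big).
\]
Given $b$, the mean of $s_b$ is $-\|b-c_j\|^2/2$. Moreover $(s_b)_+\le\frac12+\frac12\langle b-c_j,X-c_j\rangle^2$. Therefore
\[
\E_jf'\ge\E_j[f^\theta_+;U_j^c]-\tfrac12\eps_j-\E\|b-c_j\|^2 .
\]
By \eqref{backup}, $\E\|b-c_j\|^2\le9\theta R^2\le\delta D_j/2$. This gives \eqref{claim}.

\item $R>1$. Then $D_j\ge1$. Since $f'\ge f^\theta_+-f'_-$, it suffices to bound $\E_jf'_-$. This negative part vanishes when $c_j$ is kept.

Let $\bar b=2c_j-b$. Then $-s_b=\|b-c_j\|^2+s_{\bar b}$. Given $b$, the mean of $(s_{\bar b})_+$ is at most the mean of $e^{s_{\bar b}}$, which is $1$. Put $G'=(f-\max\{f^\theta,-R^2/8\})_+$. By \eqref{backup},
\[
f'_-\le\min\{f^\theta_-,9R^2\}+(s_{\bar b})_+
\le72\min\{f^\theta_-,R^2/8\}+(s_{\bar b})_+
\le72\,(S_-+G')+(s_{\bar b})_+ .
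\]
The floor $-R^2/8$ satisfies \eqref{floor}. Statement 3 of Corollary~\ref{uses} with $B=8\log(1/\theta)$ gives $\E_jG'\le8\log(1/\theta)+32$. The same bound holds given that $c_j$ is dropped. Indeed, that event only forces one entry of $A$ to be kept, which cannot increase $G'$. Finally, $\E_jS_-\le4\kappa+D_j+\E_j[S_-;U_j^c]$. The mean $c_j$ is dropped with probability $\theta$, so
\[
\E_jf'_-\le72\,\theta\,\big(4\kappa+34+8\log(1/\theta)\big)D_j+72\,\theta\,\E_j[S_-;U_j^c].
\]
Now \eqref{theta} gives \eqref{claim}.
\end{enumerate}

Let $G=(f-\max\{f^\theta,1\})_+$. Then $f^\theta_+\ge f_+-1-G\ge S_+-1-G$. Insert this into \eqref{claim}, and apply statement 3 of Corollary~\ref{uses} with floor $1$. For $B\ge8$,
\[
\E_jf'\ge\E_j[S;U_j^c]-(2+B)\eps_j-(32/\theta)e^{-B/8}q_j-\tfrac12\delta D_j .
\]
Choose $B$ so that $(128/\theta)e^{-B/8}=\delta/2$. Multiply by $\beta_j\le1$, sum over $j$, and use \eqref{unclear} and \eqref{qsum}. This gives
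\[
\E W'\ge W-W_{\rm clear}-\tfrac12\delta D-C_\kappa\,\cE .
\]
Proposition~\ref{certificate} now gives \eqref{goal}.
\end{proof}

\section{A recovery guarantee for Gaussian mixtures}\label{sample}

We now prove Theorem~\ref{main}. A preliminary lemma converts bounds on $\chi$ into bounds on $\err$.

\begin{lemma}\label{partition}
Give each data point $i$ a center $Y_i\in\R^d$, and let $\bar\chi=N^{-1}\sum_i\chi_{L_i}(Y_i)$.
\begin{enumerate}
\item If $Y_i$ is constant on each cluster of a partition into at most $k$ clusters, then that partition has $\err\le(1+\kappa)\bar\chi$.
\item If the means are distinct, then the greedy rounding applied to $Y_1,\dots,Y_N$ has $\err\le4\bar\chi+C\kappa\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
For statement 1, at most $\bar\chi N$ points have $Y_i\notin V_{L_i}$. So at most $\bar\chi N/n$ cells $V_j$ contain the center of no cluster. As there are at most $k$ clusters, at most $\bar\chi N/n$ cells contain the centers of two or more. The labels of the latter cells account for at most $\kappa\bar\chi N$ points. Match each cell containing exactly one center with the cluster of that center. This gives the bound.

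For statement 2, call $j$ \emph{isolated} if every other mean is at distance more than $6$ from $c_j$. If $j$ is not isolated, then $\gamma_{c_j}(V_j^c)$ is at least the probability that a standard normal variable exceeds $3$. By \eqref{bayes}, such labels have total weight at most $C\kappa\eps$. For isolated $j$, define the \emph{core} $K_j=\{i:L_i=j,\ \|Y_i-c_j\|<1\}$. The number $m$ of points outside all cores is at most $(\bar\chi+C\kappa\eps)N$.

Each set chosen by the rounding meets at most one core. It is at least as large as every core not yet met. Match $j$ with the first set $J$ that meets $K_j$, if there is one. Then $|K_j\setminus J|\le|J\setminus K_j|$, and $J\setminus K_j$ lies outside all cores. So at most $m$ core points in total are left behind in this way. The unmatched sets contain only such points and points outside all cores, hence at most $2m$ points together. There are at least as many unmatched sets as cores never met, so those cores contain at most $2m$ points. Altogether at most $4m$ points are misclassified.
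\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}, statement 2]
The data points are almost surely distinct. Condition on them. Let $\hat c_j$ be the point with label $j$ nearest to $c_j$. We apply Section~\ref{population} and Lemma~\ref{partition} to the mixture with weights $\pi_j$ and means $\hat c_j$. The total variation distance between $\gamma_a$ and $\gamma_b$ is at most $\|a-b\|$, so this mixture has Bayes error
\[
\hat\eps\le\eps+\sum_j\pi_j\|\hat c_j-c_j\| .
\]
Let $\mu_j$ be the empirical distribution of the points with label $j$. Put $w^2=\sum_j\pi_j\mathcal W_2^2(\mu_j,\gamma_{\hat c_j})$, where $\mathcal W_2$ is the quadratic Wasserstein distance. Take $I$ uniform on $[N]$ and $L=L_I$. Couple them with $X$ so that $X\sim\gamma_{\hat c_j}$ given $L=j$, and $\E\|X-x_I\|^2=w^2$.

Let $z$ be an optimal solution of \textsc{LinKMed} or \textsc{KMed}, with value $Nv$. Put $y(x_l)=z_{ll}$. Given $(I,X)$, let $Y=x_l$ with probability $z_{Il}$. This is a plan $P$, and it is integral if $z$ is. By Minkowski's inequality, $\sqrt{\cost(P)}\le\sqrt v+w$.

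Let $P'$ be given by Theorem~\ref{exchange}. Its measure $y'$ is supported on data points. Draw its center $Y'$ given $(L,X)$, conditionally independently of $I$. Then $\Prob(Y'=x_l\mid I=i)\le\min\{1,y'(x_l)\}$. Among all assignments obeying these bounds, the cheapest gives each $x_i$ its nearest unit of mass. That assignment has $z'_{ll}=\min\{1,y'(x_l)\}$, so it is feasible for \eqref{lp}. It can be taken integral if $y'$ is. Hence $\sqrt v\le\sqrt{\cost(P')}+w$. Using the points $\hat c_j$ as medoids also gives $\sqrt v\le\sqrt d+w$. Therefore
\[
\cost(P)\le\Big(\min\big\{\sqrt{\cost(P')},\sqrt d\big\}+2w\Big)^2\le\cost(P')+4w\sqrt d+4w^2 .
\]
By Theorem~\ref{exchange},
\begin{equation}\label{deterministic}
\miss(P)\le C_\kappa\big(\hat\eps+w\sqrt d+w^2\big).
\end{equation}
The left side is the expectation of $\bar\chi$ when each $Y_i$ is drawn from row $i$ of $z$. By Lemma~\ref{partition}, a bound of the same form holds for the expectation of $\err$ given the data.

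It remains to average over the data. Fournier and Guillin \cite[Theorem 1]{FG} bound $\E\mathcal W_2^2(\mu_j,\gamma_{c_j})$ by $C_dn_j^{-2/d}$ for $d\ge5$, and by $C_dn_j^{-1/2}\log(1+n_j)$ for $d\le4$. Also $\Prob(\|\hat c_j-c_j\|>t)=\Prob(\|Z\|>t)^{n_j}$, which gives $\E\|\hat c_j-c_j\|^2\le C_dn_j^{-2/d}$. So $\E w^2\le C_dn^{-2/\max\{d,5\}}$ and $\E\hat\eps\le\eps+C_dn^{-1/d}$. Substitute these bounds into \eqref{deterministic}.
\end{proof}

For $k$-means we replace the coupling by a concentration estimate, which is proved in the appendix. For a list $A$ of $k$ centers, put
\[
f^A_j=\max_{a\in A}\ell_{a,c_j},\qquad Q(A)=\sum_j\pi_j\E_jf^A_j(X),\qquad\hat Q(A)=\frac1N\sum_if^A_{L_i}(x_i).
\]
Assigning $X$ to its nearest center in $A$ costs $d-2Q(A)$. The $k$-means problem is to maximize $\hat Q$.

\begin{lemma}\label{concentration}
Fix $A$, $0<\alpha\le1/8$ and $t>0$. With probability at least $1-2e^{-t}$,
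\[
|\hat Q(A)-Q(A)|\le\alpha\big(96\log(2k)-16\,Q(A)\big)+\frac t{\alpha N}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{main}, statement 1]
Put $\alpha=\sqrt{kd/N}$ and $\eta=\alpha\log N$. We may assume $\alpha\le1/32$, since otherwise the bound is trivial. Let $\cN$ be an $N^{-3}$-net, containing $T$, of the union of the balls of radius $2N^2$ about the means. We may choose it so that $|\cN^k|\le e^{Ckd\log N}$.

For $A\in\cN^k$, define an integral plan $P_A$ as follows. Given $L=j$ and $X=x$, its center $Y_A(j,x)$ maximizes $\chi_j$ among those $a\in A$ with $\|x-a\|^2\le\dist(x,A)^2+5/N$. Then $\cost(P_A)\le d-2Q(A)+5/N$.

Apply Lemma~\ref{concentration} with $t=Ckd\log N$, Hoeffding's inequality, and a union bound. With probability at least $1-1/N$, every $A\in\cN^k$ satisfies
\begin{gather}
(1+16\alpha)Q(A)-C\eta\le\hat Q(A)\le(1-16\alpha)Q(A)+C\eta,\label{uniform}\\
\frac1N\sum_i\chi_{L_i}\big(Y_A(L_i,x_i)\big)\le\miss(P_A)+C\eta .\label{uniformchi}
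\end{gather}
By Markov's inequality, $\sum_i\|x_i-c_{L_i}\|^2\le N^4$ with probability at least $1-1/N$. Work on the intersection of these two events.

In an optimal $k$-means clustering, every point is then within $N^2$ of its center. So every center in use is within $2N^2$ of a mean. Move each such center to its nearest point of $\cN$, and repeat one if necessary, to obtain $A\in\cN^k$. Let $Y_i$ be the moved center of $x_i$. The move raises the squared distance from $x_i$ to its own center by at most $3/N$. It lowers the squared distance to the nearest center by at most $2/N$. Hence
\[
\|x_i-Y_i\|^2\le\dist(x_i,A)^2+5/N,\qquad\hat Q(A)\ge\max\hat Q-2/N .
\]
By the first inequality and \eqref{uniformchi}, $\bar\chi\le\miss(P_A)+C\eta$.

The list of true means has $\hat Q\ge0$. So $\hat Q(A)\ge-2/N$, and \eqref{uniform} gives $Q(A)\ge-C\eta$. For any $A'\in\cN^k$, applying \eqref{uniform} to both lists gives
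\[
(1+16\alpha)\big(Q(A')-Q(A)\big)\le-32\alpha\,Q(A)+C\eta\le C\eta .
\]
Theorem~\ref{exchange} applied to $P_A$ gives an integral plan $P'$ whose centers form a list $A'\in\cN^k$. Since $\cost(P')\ge d-2Q(A')$, we get $\cost(P_A)-\cost(P')\le C\eta$. Therefore $\miss(P_A)$, and with it $\bar\chi$, is at most $C_\kappa(\eps+\eta)$. Lemma~\ref{partition} completes the proof, because the excluded events have probability at most $2/N\le C\eta$.
\end{proof}

\begin{remark}
The bound on $\bar\chi$ also locates the means. If $\hat A$ is an optimal list of $k$-means centers, then $\E\sum_j\pi_j\min\{1,\dist(c_j,\hat A)^2\}$ obeys the bound in statement 1 of Theorem~\ref{main}.
\end{remark}

\section{Examples}\label{examples}

The first two examples show what the theorem gives beyond separation conditions. The last two show that two features of its statement cannot be removed.

\begin{itemize}
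\item \textbf{Many clusters at a fixed spacing.} Let the means lie in the plane, with $\Delta\ge1$ and $\kappa=1$. At most $(2m+1)^2$ means lie within distance $m\Delta$ of a given one, so a union bound gives $\eps\le Ce^{-\Delta^2/8}$. The rounded LP therefore has expected error at most $C(e^{-\Delta^2/8}+n^{-1/5})$ for every $k$. The error bounds of \cite{FC,GV,EGV} cease to apply once $k$ is large.

\item \textbf{Good codes.} Let $k\to\infty$ and $\kappa=1$. Let the means be any sequence of codebooks whose average decoding error on the Gaussian channel tends to zero. Their rates may approach capacity, and their minimum distance may be zero. If $N\ge kd\log^3(kd)$, then $k$-means misclassifies a vanishing fraction of the points. It also locates all but a vanishing fraction of the means to within $o(1)$. For comparison, estimating $k$ arbitrary means to within $O(1)$ takes on the order of $kd$ points even when the labels are known.

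\item \textbf{Unbalanced clusters.} Take $d=1$ and $k=2$, with means $0$ and $\sqrt{\kappa/8}$ and sizes in the ratio $\kappa:1$. Let $\kappa\ge100$ and $N\to\infty$. Then $\eps\le e^{-\kappa/64}$. Two centers at $\pm\sqrt{2/\pi}$, or at the data points nearest to these, have limiting average cost at most
\[
1-\frac2\pi+\frac{1+\kappa/8}{1+\kappa}<\frac12 .
\]
A partition whose error is below a small absolute constant keeps nearly all of the large class in one cluster, so its average cost is eventually above $0.9$. The errors of $k$-means and \textsc{KMed} thus stay above an absolute constant. For these two programs, the best factor in Theorem~\ref{main} is therefore $e^{\Theta(\kappa)}$.

\item \textbf{Too few exemplars.} Take two classes of equal size with $\Delta$ fixed, and let $d,N\to\infty$ with $\log N=o(d)$. With probability tending to one, all differences $x_i-x_l$ with $i\ne l$ have length at least $\sqrt d$, and their components along $c_1-c_2$ are $o(\sqrt d)$. The bisector of any two data points then bounds a half-space to which the two Gaussians give asymptotically equal mass. Apply Hoeffding's inequality to the other $N-2$ points, and take a union bound over pairs. Every choice of two medoids has error $1/2-o(1)$, however small $\eps$ is.
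\end{itemize}

\section{Concluding remarks}\label{conclusion}

For balanced mixtures of spherical Gaussians, minimizing squared distance is within a constant factor of knowing the parameters, given enough points. Passing to the $k$-medoids LP preserves this property. The guarantee is approximate, and the constant our proof gives is very large. Several questions remain.
\begin{itemize}
\item What is the best factor in Theorem~\ref{main} for clusters of equal size?
\item Is there a version for $N\ll kd$, where even labeled data do not suffice to approach the Bayes error?
\item Do the optimal costs of integral and general plans differ by $O(\eps)$, uniformly in $k$ and $d$?
\item Does the theorem extend to other noise distributions, with the negative log-likelihood as the dissimilarity? Lemma~\ref{spacing} uses that the scores are affine in $x$ and that the noise is Gaussian, so exponential families are a natural next case.
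\end{itemize}

\section*{Appendix: proof of Lemma \ref{concentration}}

Fix $j$, and write $f=f_j^A$ and $R=\dist(c_j,A)$. Let $X\sim\gamma_{c_j}$. By Jensen's inequality,
\begin{equation}\label{meanf}
\E f(X)\le2\log\sum_{a\in A}\E\,e^{\ell_{a,c_j}(X)/2}=2\log\sum_{a\in A}e^{-\|a-c_j\|^2/8}\le2\log k-R^2/4 .
\end{equation}

Almost everywhere, $\nabla f(x)=a-c_j$, where $a$ is the center nearest to $x$. Let $a_0\in A$ be nearest to $c_j$, and let $a\in A$ have $\|a-c_j\|=r>R$. If $X$ is at least as close to $a$ as to $a_0$, then $\langle a-a_0,X-c_j\rangle\ge(r^2-R^2)/2$. Since $\|a-a_0\|\le r+R$, this has probability at most $e^{-(r-R)^2/8}$. So $u=\|\nabla f(X)\|-R\ge0$ satisfies $\Prob(u>s)\le ke^{-s^2/8}$. It follows that $\E e^{u^2/16}\le1+k\le2k$.

The Maurey--Pisier inequality \cite{Pis} states that
\[
\E\exp\big(h(X)-\E h(X)\big)\le\E\exp\big(\pi^2\|\nabla h(X)\|^2/8\big)
\]
for every Lipschitz function $h$. Apply it to $h=\pm\alpha f$, and use $\|\nabla f\|^2\le2R^2+2u^2$. Since $64\alpha^2\le1$, Jensen's inequality and \eqref{meanf} give
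\begin{align*}
\log\E\,e^{\pm\alpha(f-\E f)}&\le4\alpha^2R^2+\log\E\,e^{4\alpha^2u^2}\\
&\le\alpha^2\big(4R^2+64\log(2k)\big)\le\alpha^2\big(96\log(2k)-16\,\E f\big).
\end{align*}
Adding these bounds over the $N$ independent data points,
\[
\log\E\,e^{\pm\alpha N(\hat Q(A)-Q(A))}\le\alpha^2N\big(96\log(2k)-16\,Q(A)\big).
\]
The lemma follows from Markov's inequality. \qed

\begin{thebibliography}{99}

\bibitem{ABC} P.~Awasthi, A.~S. Bandeira, M.~Charikar, R.~Krishnaswamy, S.~Villar, and R.~Ward. Relax, no need to round: integrality of clustering formulations. In \emph{ITCS}, 2015. arXiv:1408.4045.

\bibitem{BJM} P.~L. Bartlett, M.~I. Jordan, and J.~D. McAuliffe. Convexity, classification, and risk bounds. \emph{J. Amer. Statist. Assoc.}, 101, 2006.

\bibitem{CDV} K.~Chaudhuri, S.~Dasgupta, and A.~Vattani. Learning mixtures of Gaussians using the $k$-means algorithm. arXiv:0912.0086, 2009.

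\bibitem{CCK} V.~Chernozhukov, D.~Chetverikov, and K.~Kato. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. \emph{Probab. Theory Related Fields}, 162, 2015.

\bibitem{DM} A.~Del Pia and M.~Ma. $k$-median: exact recovery in the extended stochastic ball model. arXiv:2109.02547, 2021.

\bibitem{DEZ} J.~Ding, R.~Eldan, and A.~Zhai. On multiple peaks and moderate deviations for the supremum of a Gaussian field. \emph{Ann. Probab.}, 43, 2015.

\bibitem{EGV} B.~Even, C.~Giraud, and N.~Verzelen. Computation-information gap in high-dimensional clustering. arXiv:2402.18378, 2024.

\bibitem{FC} Y.~Fei and Y.~Chen. Hidden integrality and semi-random robustness of SDP relaxation for sub-Gaussian mixture model. arXiv:1803.06510, 2018.

\bibitem{FG} N.~Fournier and A.~Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probab. Theory Related Fields}, 162, 2015.

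\bibitem{GV} C.~Giraud and N.~Verzelen. Partial recovery bounds for clustering with the relaxed $K$-means. \emph{Math. Stat. Learn.}, 1, 2018.

\bibitem{JV} K.~Jain and V.~V. Vazirani. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. \emph{J. ACM}, 48, 2001.

\bibitem{KC} J.~Kwon and C.~Caramanis. The EM algorithm gives sample-optimality for learning mixtures of well-separated Gaussians. In \emph{COLT}, 2020.

\bibitem{LC} R.~Li and J.~Cao. The condition-number principle for prototype clustering. arXiv:2604.07744, 2026.

\bibitem{LT} Z.~Liu and V.~Y.~F. Tan. The informativeness of $k$-means for learning mixture models. arXiv:1703.10534, 2017.

\bibitem{LZZ} M.~L\"offler, A.~Y. Zhang, and H.~H. Zhou. Optimality of spectral clustering in the Gaussian mixture model. arXiv:1911.00538, 2019.

\bibitem{LZ} Y.~Lu and H.~H. Zhou. Statistical and computational guarantees of Lloyd's algorithm and its variants. arXiv:1612.02099, 2016.

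\bibitem{MVW} D.~G. Mixon, S.~Villar, and R.~Ward. Clustering subgaussian mixtures by semidefinite programming. arXiv:1602.06612, 2016.

\bibitem{NW} A.~Nellore and R.~Ward. Recovery guarantees for exemplar-based clustering. \emph{Inform. and Comput.}, 245, 2015. arXiv:1309.3256.

\bibitem{Pis} G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206. Springer, 1986.

\bibitem{Pol} D.~Pollard. Quantization and the method of $k$-means. \emph{IEEE Trans. Inform. Theory}, 28, 1982.

\bibitem{Pre} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 34, 1973.

\bibitem{RV} O.~Regev and A.~Vijayaraghavan. On learning mixtures of well-separated Gaussians. In \emph{FOCS}, 2017.

\bibitem{RBO} E.~Romanov, T.~Bendory, and O.~Ordentlich. On the role of channel capacity in learning Gaussian mixture models. In \emph{COLT}, 2022. arXiv:2202.07707.

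\end{thebibliography}

\end{document}
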